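# First-Order Optimal Sequential Change-point Detection from One Nearest Neighbor per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor procedures for sequential change-point detection build a graph on a sliding window, test it, and discard it. We study what can be gained by remembering these graphs. The proposed rule learns one thing about each observation: which of its $L$ predecessors is nearest. It keeps a list, inserting each new index beside that neighbor and deleting the oldest index. For i.i.d. data in any separable metric space, the average distance between adjacent entries tends to zero as $L$ and the number of elapsed windows grow. The rule has average run length at least $\gamma$ under every i.i.d. law, for any $\gamma\ge2L$.

Suppose the unknown distributions have Kullback–Leibler divergence $0<I<\infty$, that $\lambda=L/\log\gamma$ tends to infinity sufficiently slowly, and that the history spans $K$ windows with $\log K\gg\lambda$. Then the delay is $(1+o(1))\log\gamma/I$, uniformly in the change time, which is the optimum for known distributions. This holds in expectation for every such pair on $\mathbb R^d$. It holds in probability on every separable metric space when the likelihood ratio is locally bounded. The memory requirement is sharp in the worst case. If $k+\log K\ll\lambda$, there is a change on the real line, placed just after the history, that no $k$-nearest-neighbor rule with per-step false alarm probability at most $1/\gamma$ detects in $O(\log\gamma)$ steps.

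## I. Introduction

A system that monitors images, networks or long feature vectors often has no model for its data, only a way of comparing two observations. It must still signal a change promptly and raise few false alarms. This paper asks how much speed is lost when the comparisons are reduced to the identity of a nearest neighbor.

Let $Y_1,Y_2,\dots$ be independent observations in a separable metric space $(\mathcal X,\rho)$, with
$$Y_n\sim F_0\ \ (n<\tau),\qquad Y_n\sim F_1\ \ (n\ge\tau).$$
The distributions and the change time $\tau$ are unknown. The first $N_0$ observations are historical, so $\tau>N_0$. We write $\mathsf P_\tau,\mathsf E_\tau$ for this model and $\mathsf P_\infty,\mathsf E_\infty$ when there is no change. A stopping rule $T>N_0$ has average run length (ARL) $\mathsf E_\infty(T-N_0)$ and delay $\Delta=T-\tau+1$.

Let $f=dF_1/dF_0$, and suppose that $I=\int\log f\,dF_1$ is positive and finite. Every rule with ARL at least $\gamma$ satisfies
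$$\sup_{\tau>N_0}\mathsf E_\tau(\Delta\mid T\ge\tau)\ge(1-o(1))\frac{\log\gamma}{I},\qquad\gamma\to\infty,\tag{1}$$
even if it sees the data and knows both distributions. The bound is due to Lorden [3]; see Pollak [4] and Lai [5] for this form of the delay. Our goal is to attain it from nearest-neighbor information alone.

### A. Related Works

Chen [2] introduced sequential detection by edge counts on the $k$-nearest-neighbor ($k$-NN) graph of a sliding window. Chu and Chen [1] added weighted, generalized and max-type edge counts, which respond to more kinds of change. Both papers study how the graph evolves in order to approximate the ARL, and both assess delay by simulation. Their statistics depend only on the current graph. In the two-sample problem, Bhattacharya [6] showed that edge counts with fixed $k$ have zero Pitman efficiency.

With access to the observations themselves, the constant in (1) has recently been reached for unknown distributions. Bhattacharyya and Ramdas [7] obtain it for pairs with $0<I<\infty$, in a double-array regime, using conformal martingales with learned scores. Saha and Ramdas [8] obtain it by aggregating e-processes, under growth conditions. Both constructions use the whole past sample. We know of no earlier result that attains (1) from nearest-neighbor graphs.

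Several of our ingredients have precedents. Arranging data along a tree or path for testing goes back to [9], [10]. Our list update is an insertion heuristic for the traveling salesman problem [11], with deletions added. Penalized partitions of an ordered sample are used in dynamic slicing [12]. Dette, Kanekar and Kroll [13] calibrate a two-sample test by scoring new points through their neighbors among older ones. Inheriting a color from the nearest earlier point, without deletions, is studied by Aldous [14].

### B. Our contributions

We propose a rule that sees only the index of each observation's nearest neighbor among the previous $L$. Throughout, $N_0=KL$ for an integer $K\ge2$, and $\lambda=L/\log\gamma$.

1. *False alarms.* For $\gamma\ge2L$, the ARL lies between $\gamma$ and $4\gamma$ under every $F_0$ (Theorem 2).

2. *Dynamics.* Regard each observation as the child of its nearest neighbor. For i.i.d. data and $2\le K\le L$, fewer than $8L/\log K$ families survive $K$ windows, except with probability $e^{-L}$. This requires no assumption on the geometry (Theorem 3). As a consequence, the list sorts itself in every separable metric space (Theorem 4).

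3. *Optimal delay.* Let $0<I<\infty$, let $\lambda\to\infty$ slowly, as quantified in (5), and let $\log K\gg\lambda$. The rule then attains (1) if in-degrees are bounded, as they are on $\mathbb R^d$. On any separable metric space it has the same delay in probability if $f$ is locally bounded. Both statements are uniform over $\tau>N_0$ (Theorem 5).

4. *Memory against neighbors.* Under the same assumptions on the distributions and on $\lambda$, the optimal delay is attainable in probability whenever $k+\log K\gg\lambda$ (Theorem 5 and Proposition 1). If $k+\log K\ll\lambda$, there is a change on $\mathbb R$, at $\tau=N_0+1$, for which even its order is unattainable under a per-step false alarm constraint (Theorem 1). In this worst-case sense, remembering $K$ windows is worth about $\log K$ neighbors.

Section II presents the lower bound and the rule. Sections III–V treat the ARL, the dynamics and the delay. All proofs are in the appendices.

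## II. New Test

### A. Notation

Let $L\ge2$, $n_L=\{n-L+1,\dots,n\}$ and $\bar\rho=\min(\rho,1)$. To break ties, each observation carries an independent uniform mark $U_i\in[0,1]$. Observation $i$ ranks the others lexicographically by $(\rho(Y_i,Y_j),|U_i-U_j|)$. We treat the mark as part of the observation. The $\sigma$-field $\mathcal F_n$ contains all observations and randomization up to time $n$.

For $n>L$, the *parent* $\pi(n)$ is the index of the nearest neighbor of $Y_n$ in $(n-1)_L$. Put $\ell_n=\bar\rho(Y_n,Y_{\pi(n)})$. Let $G_n$ be the directed $k$-NN graph on $\{n-L,\dots,n\}$, with each edge labeled by its rank. Thus $\pi(n)$ is given by a single edge of $G_n$.

### B. Limitations of methods with short memory

Let $F_0$ be the law of $\sum_{j\ge0}\omega_j4^{-j}$, where the digits $\omega_j\in\{0,1\}$ are independent and fair. Let $F_1$ be this law conditioned on $\omega_0=1$. Here $I=\log2$, and a rule that sees the data detects the change after about $\log_2\gamma$ observations.

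**Theorem 1.** *Consider this pair. Let $\gamma\to\infty$, $\lambda\to\infty$ and $k+\log K=o(\lambda)$. Let $T>N_0$ be any stopping rule based on $G_{L+1},G_{L+2},\dots$, their edge lengths, and independent randomization. Suppose that $\mathsf P_\infty(T=n)\le\gamma^{-1/2}$ for all $n$. Then, for $\tau=N_0+1$, $\Delta/\log\gamma\to\infty$ in probability.*

The rule in Theorem 1 may know $F_0$ and $F_1$. The theorem covers every rule that tests the current graph against a fixed rejection region, including those of [1], [2], provided $k=o(\lambda)$ and $L+1\le\sqrt\gamma$. For such a rule we may take $K=2$. Since disjoint windows are independent, an ARL of at least $\gamma$ forces $\mathsf P_\infty(T=n)\le(L+1)/\gamma$.

### C. The method based on the nearest-neighbor list ($H$)

We summarize the past by an ordering $\Lambda_n$ of $n_L$. Start from $\Lambda_L=(1,\dots,L)$ and update as follows:

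> At time $n>L$, insert $n$ immediately after $\pi(n)$, then delete $n-L$.

The test asks whether the newest observations choose their parents in different parts of the list than the slightly older ones did.

Fix $1\le m<M\le L$ and put $t=n-M$. The *core* $C=\{n-L,\dots,t\}$ consists of indices available as parents to each of the last $M$ observations. Define
$$S=\{i\in(t,n]:\pi(i)\in C\},\qquad w=|S|,\qquad v=|S\cap(n-m,n]|.$$
Cut $\Lambda_t$ into intervals, and group the members of $S$ according to the interval that contains their parent. Suppose the $j$th nonempty group has $w_j$ members, of which $v_j$ lie in $(n-m,n]$. The statistic is
$$H(n,M,m)=\log\binom wv-\log\binom Mw-\min_{\text{cuttings}}\sum_j\log\left\{(w_j+1)^3\binom{w_j}{v_j}\right\}.\tag{2}$$
The term $\log\binom Mw$ pays for the data-dependent choice of $S$, and the factors $(w_j+1)^3$ pay for the choice of cutting. Dynamic programming finds the minimum in $O(L^2)$ operations.

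Let $\zeta_n$ be independent Bernoulli variables with mean $1/(4\gamma)$. With $b=\log(4\gamma L^3)$, the stopping rule is
$$T_H=\inf\Big\{n>N_0:\ \max_{1\le m<M\le L}H(n,M,m)\ge b\ \text{ or }\ \zeta_n=1\Big\}.\tag{3}$$
The variables $\zeta_n$ limit the cost of a missed change.

## III. Average Run Length

Given $\mathcal F_t$, the nearest neighbors *within the core* of the last $M$ observations are i.i.d. when there is no change. On $S$ they coincide with the observed parents. This gives a guarantee at finite $L$.

**Theorem 2.** *Let $\gamma\ge2L$. For every $F_0$ and every $n$,*
$$\mathsf P_\infty(T_H=n\mid T_H\ge n)\le1/\gamma,\qquad \gamma\le\mathsf E_\infty(T_H-N_0)\le4\gamma.$$
*This remains true if $\rho$ is any measurable dissimilarity and $\Lambda_t$ is any $\mathcal F_t$-measurable ordering of $t_L$.*

## IV. Dynamics of the List

The test is useful only if neighbors in the list are close in $\mathcal X$. The initial list is unrelated to the geometry, and the update never compares two existing entries. The reason that order emerges is that ancestral lines merge.

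Fix $s\ge L$. Each index in $s_L$ founds a *family*, and each later index joins the family of its parent. Let $N(s,n)$ be the number of families represented in $n_L$.

**Theorem 3.** *For every $F_0$, every measurable dissimilarity $\rho$, and every integer $2\le K\le L$,*
$$\mathsf P_\infty\Big(N(s,s+KL)\ge\frac{8L}{\log K}\ \Big|\ \mathcal F_s\Big)\le e^{-L}.$$

The idea is that a family must obtain its first new child through one of its existing members. Its extinction can therefore be bounded through an occupancy problem with independent balls. Hubs could obstruct the argument, but exchangeability shows that few families can be protected by them.

Let $V_n$ be the sum of $\bar\rho(Y_i,Y_j)$ over adjacent entries $i,j$ of $\Lambda_n$. The geometry enters through one quantity,
$$\varepsilon_L=\inf_{A}\Big\{\frac{|A|}L+\int\bar\rho(y,A)\,F_0(dy)\Big\},\tag{4}$$
where $A$ ranges over nonempty finite subsets of $\mathcal X$. We have $\varepsilon_L\ge1/L$, and separability gives $\varepsilon_L\to0$.

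**Theorem 4.** *For every $F_0$ on a separable metric space, every $s\ge L$, every integer $2\le K\le L$, and every $z>0$,*
$$\mathsf P_\infty\Big(V_{s+KL}>8L\Big(\frac1{\log K}+K\varepsilon_L\Big)+4z\ \Big|\ \mathcal F_s\Big)\le e^{-L}+e^{-z}.$$

In particular, $V_n/L\to0$ in probability whenever $L\to\infty$ and $n/L\to\infty$. To see this, apply the theorem to the last $K$ windows, with $K$ growing slowly.

## V. Detection Delay

### A. Asymptotic results

We fix $F_0$ and $F_1$, and let $\gamma\to\infty$ with
$$\lambda\to\infty,\qquad\lambda=o\big(\log(1/\varepsilon_L)\big).\tag{5}$$
We also need most recent observations to find their parents in the core. Either of the following conditions ensures this.

**Condition 1.** There is a constant $\mathbb C$ such that, almost surely, all in-degrees in the 1-NN graph of any finite set of the observations are at most $\mathbb C$.

This is the in-degree condition of [1], [2]. It holds for all distributions on Euclidean $\mathbb R^d$. Indeed, a point receives at most one edge from each cone of angular diameter below $\pi/3$ with apex at that point, and at most two edges from its own location.

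**Condition 2.** For $F_0$-almost every $y$,
$$\beta(y):=\sup_{r>0}\frac{F_1(B(y,r))}{F_0(B(y,r))}<\infty,$$
where $B(y,r)$ is the open ball.

Condition 2 allows arbitrarily large hubs. It holds in every separable metric space if $f$ is bounded near $F_0$-almost every point, for instance if $f$ is continuous.

**Theorem 5.** *Let $\mathcal X$ be a separable metric space and let $0<I<\infty$. Assume (5) and $\lambda=o(\log K)$.*

*(a) Under Condition 1 or Condition 2, for every $\eta>0$,*
$$\sup_{\tau>N_0}\mathsf P_\tau\Big(\Big|\frac{I\Delta}{\log\gamma}-1\Big|>\eta\ \Big|\ T_H\ge\tau\Big)\to0.$$

*(b) Under Condition 1,*
$$\sup_{\tau>N_0}\mathsf E_\tau(\Delta\mid T_H\ge\tau)=(1+o(1))\frac{\log\gamma}I.$$

Under Condition 1, then, $T_H$ matches to first order the best rule that sees the data and knows both distributions.

### B. Choice of $L$, $K$ and $k$

Suppose $F_0$ is a distribution on $\mathbb R^d$ with a finite moment of some positive order. Taking $A$ in (4) to be a grid gives $\varepsilon_L=O(L^{-c})$ for some $c>0$. The single choice
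$$K=L=\big\lceil\log\gamma\,\sqrt{\log\log\gamma}\,\big\rceil$$
therefore attains (1) in every fixed dimension, for every such $F_0$ and every $F_1$ with $0<I<\infty$.

In a general space, (5) holds whenever $\lambda$ grows slowly enough. One may also keep $\lambda$ fixed. Take $L=\lceil\lambda\log\gamma\rceil$ and $K=\lceil e^{\lambda^2}\rceil$. Then the upper limit in Theorem 5(a), as $\gamma\to\infty$, tends to zero as $\lambda\to\infty$. Otherwise a diagonal sequence would contradict the theorem.

Theorem 1 leaves open the possibility of replacing memory by more neighbors, and this can be done. Put $k'=\min(k,\lceil\lambda^2\rceil)$. Keep the edges of $G_t$ of rank at most $k'$, and ignore their directions. List the components one after another, each in depth-first order, and remove $t-L$.

**Proposition 1.** *With this ordering in place of $\Lambda_t$, Theorem 5(a) holds for every $K\ge2$ when the assumption $\lambda=o(\log K)$ is replaced by $\lambda=o(k)$.*

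The pair in Theorem 1 satisfies both conditions and has $\varepsilon_L=O(L^{-2/3})$. For this pair, with $\tau=N_0+1$ and under (5), the best ratio of the delay to $\log\gamma/I$ thus tends to one when $k+\log K\gg\lambda$ and to infinity when $k+\log K\ll\lambda$. The comparison is among $k$-NN rules with per-step false alarm probability at most $1/\gamma$.

## VI. Conclusion

A single sparse nearest-neighbor graph can be far from sufficient for quick detection. Under the conditions of Theorem 5, one remembered edge per observation is enough for first-order optimality. The mechanism is a coalescence bound that holds for every dissimilarity.

The delay results concern independent observations and fixed distributions with finite divergence. They do not cover a dimension that grows with $L$, and we have not studied performance at moderate $\gamma$. We have shown that a history exponential in $\lambda$ is needed in the worst case. Whether a much shorter one suffices for smooth densities remains open.

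## Appendix A. Proof of Theorem 1

Fix $a>0$ and put $m=\lceil a\log\gamma\rceil$. We show that $\mathsf P_\tau(T<\tau+m)\to0$. Only indices below $\tau+m$ are considered.

Let $\theta=\sqrt{\lambda(k+\log K)}$, so that $k+\log K=o(\theta)$ and $\theta=o(\lambda)$. Choose $D$ with $L/(2\theta)<2^D\le L/\theta$. Call $\omega_0$ the *side* of an observation and $(\omega_1,\dots,\omega_D)$ its *word*. Points whose digits first differ at position $j$ are at distance between $\frac234^{-j}$ and $\frac434^{-j}$. A longer common prefix therefore always means a smaller distance.

**Free words.** Split the history into consecutive blocks of length $\lfloor L/4\rfloor$, ignoring any remainder. For large $\gamma$ there are at most $5K$ blocks and $m\le L/4$. Every window under consideration then contains a whole block.

A word is *full* if each block contains at least $k+1$ observations with that word on each side. Each such count is binomial with mean at least $\theta/10$. By Chernoff's bound, a word fails to be full with probability at most $10Ke^{-\theta/80}=o(1)$.

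In the binary tree of words, call a node *deficient* if no full word lies at or below it. For each maximal deficient node, flag all words below its parent. If the root is deficient, flag all words. The remaining words are *free*. Free words are full, and there are at most twice as many flagged words as non-full words.

An observation with a full word has all its $k$ neighbors in its own side and word. Now take an observation with a non-full word, and suppose the root is not deficient. The word lies at or below a maximal deficient node, and the parent of that node has a full word below it. All $k$ neighbors of the observation thus lie on its own side and below that parent, so their words are flagged.

To *flip* a word is to change the side of every observation with that word. Flipping a free word preserves the sets of full and free words, and translates two clusters rigidly. By the previous paragraph, it changes no graph and no edge length.

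**Change of measure.** Let $\nu$ be the number of distinct free words among $Y_\tau,\dots,Y_{\tau+m-1}$. Under $\mathsf P_\tau$, the words of these observations are independent, uniform, and independent of the free set. Hence
$$\mathsf E_\tau(m-\nu)\le o(m)+m^22^{-D}\le o(m)+2m^2\theta/L=o(\log\gamma).$$
The event $\mathcal B=\{m-\nu\le\frac14\log\gamma\}$ therefore has $\mathsf P_\tau(\mathcal B)\to1$.

Let $\mathcal A=\{T<\tau+m\}$, and let $\mathcal E$ be the event that these $m$ observations all have side 1. Flip each free word independently with probability $1/2$. This preserves $\mathsf P_\infty$: given the other digits and one coin for every word, it is an involution of the uniformly distributed vector of sides. It leaves $\mathcal A$ and $\mathcal B$ unchanged, and it produces $\mathcal E$ with conditional probability at most $2^{-\nu}$. Thus
$$\mathsf P_\tau(\mathcal A\cap\mathcal B)=2^m\,\mathsf P_\infty(\mathcal A\cap\mathcal B\cap\mathcal E)\le\gamma^{1/4}\,\mathsf P_\infty(\mathcal A)\le m\gamma^{-1/4}\to0.\qquad\blacksquare$$

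## Appendix B. Proof of Theorem 2

Fix $n,M,m$. For $i\in(t,n]$, let $\sigma(i)$ be the nearest neighbor of $Y_i$ in $C$. Given $\mathcal F_t$, these variables are i.i.d., and $\sigma(i)=\pi(i)$ for $i\in S$.

For a deterministic set $S'\subset(t,n]$, form the counts of Section II-C from $S'$ and $\sigma$, and put
$$Z_{S'}=\sum\binom wv\prod_j\left\{(w_j+1)^3\binom{w_j}{v_j}\right\}^{-1}.$$
The sum runs over the distinct groupings produced by cuttings of $\Lambda_t$, and $Z_\emptyset=1$.

Condition on $\mathcal F_t$ and on the multiset $\{\sigma(i):i\in S'\}$. Each grouping is then specified by its sequence of sizes $(w_j)$, a composition of $w$. By exchangeability, $(v_j)$ has probability mass function $\prod_j\binom{w_j}{v_j}/\binom wv$, and it takes at most $\prod_j(w_j+1)$ values. The conditional mean of $Z_{S'}$ is therefore at most
$$c_w=\sum_{\text{compositions of }w}\ \prod_j(w_j+1)^{-2}.$$
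Since $c_0=1$ and $c_w=\sum_{i=1}^w(i+1)^{-2}c_{w-i}$, induction gives $c_w\le1$.

The term $S'=S$ shows that $e^{H(n,M,m)}\le\sum_{S'}Z_{S'}/\binom M{|S'|}$. Hence $\mathsf E_\infty(e^{H(n,M,m)}\mid\mathcal F_t)\le M+1$. Also $\sum_{M\le L}(M-1)(M+1)\le L^3$. So the stopping condition in (3) holds at time $n$ with probability at most
$$L^3e^{-b}+\frac1{4\gamma}=\frac1{2\gamma},$$
conditionally on $\mathcal F_{n-L}$. It follows that $\mathsf P_\infty(T_H=n)\le\mathsf P_\infty(T_H>n-L)/(2\gamma)$.

Suppose inductively that the first claim holds at all times before $n$. Then
$$\mathsf P_\infty(T_H\ge n)\ge(1-1/\gamma)^{L}\,\mathsf P_\infty(T_H>n-L)\ge\tfrac12\mathsf P_\infty(T_H>n-L),$$
so it holds at $n$. Thus $T_H-N_0$ dominates a geometric variable of mean $\gamma$. The variables $\zeta_n$ give the upper bound $4\gamma$. $\blacksquare$

## Appendix C. Proofs of Theorems 3 and 4

### Proof of Theorem 3

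Put $x=8L/\log K$. If $K<e^8$, then $x>L$ and there is nothing to prove. So assume $e^8\le K\le L$, and set
$$\alpha=\frac L{\sqrt K\log K}\ge\frac{\sqrt K}{\log K}>6.$$
The count $N(s,n)$ is nonincreasing in $n$. For $t\ge s+L$, let $X_t=N(s,t)-N(s,t+L)$. We will prove that
$$\mathsf E_\infty\big(e^{-X_t}\mathbf 1\{N(s,t)\ge x\}\mid\mathcal F_{t-L}\big)\le2e^{-\alpha}.\tag{6}$$

**An occupancy problem.** For $j\in t_L$, let $\sigma_j(y)$ be the nearest neighbor of $y$ among $\{j,\dots,t\}$. These are the members of $t_L$ still available to observation $j+L$. Say that this observation *hits* the family of $\sigma_j(Y_{j+L})$.

If a family gains a member during $(t,t+L]$, the first such member has its parent in $t_L$, and so hits the family. A family that is not hit is therefore extinct at time $t+L$. Given $\mathcal F_t$, the $L$ hits are independent. The $j$th goes to family $c$ with probability
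$$p_j(c)=F_0\{y:\sigma_j(y)\in c\}.$$

**Few families are dominant.** Call $c$ *dominant* if $p_j(c)>3/4$ for some $j$. Put
$$q_j=F_0\{y:\sigma_j(y)=j\},\qquad Q=\sum_{j\in t_L}q_j.$$
Then $q_t=1$, and $\|p_j-p_{j+1}\|_1\le2q_j$ for $j<t$. Two vectors $p_j$ with different dominant families are at $\ell^1$ distance more than 1. Hence there are at most $1+2(Q-1)\le2Q$ dominant families.

Reveal the unordered set of observations in $t_L$, and then their order, starting from the oldest. When $Y_j$ is revealed, it is uniform among the $t-j+1$ remaining points, and it determines $q_j$. The Voronoi cells of the remaining points have total mass one, so $q_j$ has conditional mean $1/(t-j+1)$. Using $e^q\le1+2q$ on $[0,1]$, we get
$$\mathsf E_\infty e^Q\le\prod_{r=1}^L(1+2/r)\le(L+1)^2.$$
As $Q$ is independent of $\mathcal F_{t-L}$,
$$\mathsf P_\infty(Q>x/8\mid\mathcal F_{t-L})\le(L+1)^2e^{-L/\log K}\le e^{-\alpha}.\tag{7}$$
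The last step uses $\alpha\le L/(2\log K)$, and $L/(2\log L)\ge2\log(L+1)$ for $L\ge e^8$.

**Many families die.** Suppose $N(s,t)\ge x$ and $Q\le x/8$. At most $x/4$ families are dominant. Since $\sum_c\sum_jp_j(c)=L$, at most $x/2$ families have $\sum_jp_j(c)>\frac14\log K$. At least $x/4$ families have neither property. Because $1-p\ge e^{-2p}$ on $[0,3/4]$, each of these avoids all hits with probability at least $K^{-1/2}$.

When balls are thrown independently, with possibly different distributions, the occupancy numbers $O_c$ are negatively associated [15]. In particular, $\mathsf E\prod_c\phi_c(O_c)\le\prod_c\mathsf E\phi_c(O_c)$ for nonnegative nondecreasing functions $\phi_c$. Taking $\phi_c(o)=e^{-\mathbf 1\{o=0\}}$ gives
$$\mathsf E_\infty(e^{-X_t}\mid\mathcal F_t)\le\Big(1-\frac1{2\sqrt K}\Big)^{x/4}\le e^{-\alpha}.$$
Together with (7), this proves (6).

**Iteration.** Apply (6) at $t=s+L,s+3L,\dots$, a total of $\lfloor K/2\rfloor\ge4K/9$ times. If $N(s,s+KL)\ge x$, all the indicators equal one, and the $X_t$ sum to at most $L$. Since $2e^{-\alpha}\le e^{-3\alpha/4}$ and $K\alpha>6L$,
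$$\mathsf P_\infty(N(s,s+KL)\ge x\mid\mathcal F_s)\le e^Le^{-K\alpha/3}\le e^{-L}.\qquad\blacksquare$$

### Proof of Theorem 4

Let $A$ be finite and nonempty, and put $e_i=\bar\rho(Y_i,A)$. For any set $\mathcal J$ of at most $L$ consecutive indices above $L$,
$$\sum_{i\in\mathcal J}\ell_i\le|A|+2\sum_{i\in\mathcal J}e_i.\tag{8}$$
To see this, group the indices by their nearest point of $A$. The first member of each group has $\ell_i\le1$. For any other member $i$, the previous member $i'$ lies in $(i-1)_L$, so $\ell_i\le e_i+e_{i'}$.

By induction, each family occupies an interval of the list. Consider the total length of the adjacent pairs that lie within one family. It is zero at time $s$. By the triangle inequality, inserting $i$ raises it by at most $2\ell_i$, and a deletion does not raise it. Each pair from different families has length at most one. Hence (8) gives
$$V_{s+KL}\le N(s,s+KL)+2K|A|+4\sum_{i=s+1}^{s+KL}e_i.$$
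Let $\mu=\int\bar\rho(y,A)F_0(dy)$. Since $\mathsf E_\infty e^{e_i}\le e^{2\mu}$, the last sum exceeds $2KL\mu+z$ with probability at most $e^{-z}$. It is also independent of $\mathcal F_s$. Apply Theorem 3, and let $A$ approach the infimum in (4). $\blacksquare$

## Appendix D. Proof of Theorem 5

Since $\varepsilon_L\ge1/L$, assumption (5) gives $L\le(\log\gamma)^2$ for large $\gamma$. In particular, $b\sim\log\gamma$. All estimates below are uniform in $\tau>N_0$. We write $T=T_H$, and $h$ for the binary entropy function.

**Step 1: constants.** Fix $0<I'<I$. There is a bounded Lipschitz function $g$ with
$$\int g\,dF_1-\int e^g\,dF_0+1>I'.$$
Indeed, the left side tends to $I$ along the truncations of $\log f$. Each truncation can be approximated in $L^1(F_0+F_1)$ by Lipschitz functions with the same bounds.

For a large integer $R$, put $\psi_1=\log(e^g/R)$, $\psi_0=\log(1-e^g/R)$, and
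$$J=h(1/R)+\frac1R\int\psi_1\,dF_1+\Big(1-\frac1R\Big)\int\psi_0\,dF_0.$$
As $R\to\infty$,
$$RJ=\int g\,dF_1+(R-1)\int\log\frac{1-e^g/R}{1-1/R}\,dF_0\ \longrightarrow\ \int g\,dF_1-\int e^g\,dF_0+1.$$
Fix $R\ge2$ with $R>\sup e^g$ and $RJ>I'$. The functions $\psi_0,\psi_1$ are negative, bounded, and $\Gamma$-Lipschitz with respect to $\bar\rho$ for some $\Gamma$. Fix $\delta\in(0,1/2)$ with
$$R\{J-(2\Gamma+5)\delta-2h(\delta)\}>I'.\tag{9}$$

**Step 2: an event that forces an alarm.** Fix $a>1/I'$, and set
$$m=\lceil a\log\gamma\rceil,\qquad M=Rm,\qquad n=\tau+m-1,\qquad t=n-M.$$
Then $M=o(L)$ and $t<\tau$. Let $z_i=\mathbf 1\{i\ge\tau\}$ and $u=M-w$. Consider the events
$$E_1=\{V_t\le\delta^3M\},\qquad E_2=\Big\{\sum_{i=t+1}^n\ell_i\le\delta M\Big\},$$
$$E_3=\Big\{\sum_{i=t+1}^n\psi_{z_i}(Y_i)\ge M\big(J-h(1/R)-\delta\big)\Big\},\qquad E_4=\{u\le\delta M\}.$$
We claim that on their intersection, $H(n,M,m)\ge b$ for large $\gamma$.

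Cut $\Lambda_t$ whenever its cumulative length reaches a new multiple of $\delta$. This gives at most $1+\delta^2M$ intervals, each of $\bar\rho$-diameter at most $\delta$. Choose an observation $y_j$ in the interval of group $j$. Since $e^{\psi_0}+e^{\psi_1}=1$ and a binomial probability is at most one,
$$-\log\binom{w_j}{v_j}\ge v_j\psi_1(y_j)+(w_j-v_j)\psi_0(y_j).$$
Each member $i$ of group $j$ has $\bar\rho(Y_i,y_j)\le\ell_i+\delta$. We sum over the groups and add the negative terms with $i\notin S$ to get
$$-\sum_j\log\binom{w_j}{v_j}\ge\sum_{i=t+1}^n\psi_{z_i}(Y_i)-2\Gamma\delta M.\tag{10}$$
By $\log(1+w_j)\le\sqrt{w_j}$ and the Cauchy–Schwarz inequality,
$$3\sum_j\log(w_j+1)\le3\sqrt{(1+\delta^2M)M}\le3\sqrt M+3\delta M.\tag{11}$$
Finally, the identity $\binom Mm\binom mv\binom{M-m}{w-v}=\binom Mw\binom wv\binom u{m-v}$ implies $\binom Mm\le2^u\binom Mw\binom wv$. The standard entropy bounds on binomial coefficients then give
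$$\log\binom wv-\log\binom Mw\ge M\{h(1/R)-2h(\delta)-\delta\}-\log(M+1).\tag{12}$$
Combining (9)–(12) with $E_3$ yields $H(n,M,m)\ge I'm\ge b$ for large $\gamma$.

**Step 3: the events $E_1,E_2,E_3$.** Below, $c>0$ denotes a constant that may decrease from line to line and does not depend on $a$. The bounds hold for large $\gamma$.

Put $K'=\min(K-2,\lfloor\varepsilon_L^{-1/2}\rfloor)$ and $s=t-K'L$. Then $2\le K'\le L$ and $s\ge L$. Our assumptions give
$$L\Big(\frac1{\log K'}+K'\varepsilon_L\Big)=o(\log\gamma).$$
All observations up to time $t$ precede the change. Theorem 4 with $z=\delta^3M/8$ therefore gives $\mathsf P_\tau(E_1^c\mid\mathcal F_s)\le e^{-cM}$.

The events $E_2,E_3,E_4$ depend only on observations in $(t-L,n]$, so they are independent of $\mathcal F_s$. Hoeffding's inequality gives $\mathsf P_\tau(E_3^c)\le e^{-cM}$. For $E_2$, choose a fixed finite set $A$ such that $\bar\rho(\cdot,A)$ has mean at most $\delta/4$ under both $F_0$ and $F_1$. Then (8) and Hoeffding's inequality give $\mathsf P_\tau(E_2^c)\le e^{-cM}$.

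**Step 4: $E_4$ under Condition 2.** Fix $i\in(t,n]$ and condition on $Y_i=y$, including its mark. Let $D_y$ be the set of marked points that $y$ ranks ahead of the whole core. The core is i.i.d. from $F_0$, so $\mathsf E\,F_0(D_y)=1/(|C|+1)$ by symmetry.

The mass of $D_y$ is a convex combination of the masses of an open ball and the corresponding closed ball. The weights are the same under $F_0$ and $F_1$. Closed balls are decreasing limits of open balls, so $F_1(D_y)\le\beta(y)F_0(D_y)$.

The set $(i-1)_L$ has $M-1$ members outside the core, each independent of $Y_i$ and of the core. As $\beta\ge1$,
$$\mathsf P_\tau(\pi(i)\notin C\mid Y_i=y)\le\min\Big\{1,\frac{\beta(y)M}{L-M}\Big\}.$$
Since $F_1\ll F_0$, the function $\beta$ is finite almost everywhere under both laws. Dominated convergence gives $\mathsf E_\tau u=o(M)$, and so $\mathsf P_\tau(E_4^c)\to0$.

**Step 5: $E_4$ under Condition 1.** Form the 1-NN graph on all of $(t-L,n]$, and let $D=(t-L,n]\setminus C$. Then $|D|<2M$. If $i\in(t,n]$ and $\pi(i)\notin C$, the nearest neighbor of $i$ in this graph lies in $D$. On $E_4^c$ there are thus more than $\delta M$ edges from $(t,n]$ into $D$.

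Choose $\Theta\ge1$ with $F_1(f>\Theta)\le\delta/(4\mathbb C+4)$. Call a post-change index *exceptional* if $f(Y_i)>\Theta$. Each vertex meets at most $\mathbb C+1$ edges. By Hoeffding's inequality, the exceptional indices meet at most $\delta M/2$ edges, except with probability $e^{-cM}$. In that case, on $E_4^c$, greedy selection gives
$$r=\Big\lceil\frac{\delta M}{4\mathbb C+4}\Big\rceil$$
vertex-disjoint edges $i_l\to j_l$ from $(t,n]$ into $D$ with no exceptional endpoint.

There are at most $2^M(2M)^r$ choices of such pairs. Fix one. Each $j_l$ must be the nearest neighbor of $i_l$ in $C\cup\{j_1,\dots,j_r\}$. Under $\mathsf P_\infty$, the observations in this set are exchangeable given $Y_{i_1},\dots,Y_{i_r}$. All $r$-tuples of distinct indices are then equally likely to be the tuple of nearest neighbors, so this event has probability at most $|C|^{-r}$.

The event involves only the core and the $2r$ endpoints. When no endpoint is exceptional, the likelihood ratio of $\mathsf P_\tau$ to $\mathsf P_\infty$ on these coordinates is at most $\Theta^{2r}$. Since $M/|C|\to0$,
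$$2^M\Big(\frac{2\Theta^2M}{|C|}\Big)^r\le e^{-M}$$
for large $\gamma$. Hence $\mathsf P_\tau(E_4^c)\le e^{-cM}$.

**Step 6: conditioning on no earlier alarm.** We have $\tau-s\le(K'+1)L=o(\gamma)$. Theorem 2 therefore gives $\mathsf P_\tau(T\ge\tau)\ge\frac12\mathsf P_\tau(T>s)$. By Step 2,
$$\{T>n\}\subset\{T>s\}\cap(E_1\cap E_2\cap E_3\cap E_4)^c.$$
As $\{T>s\}\in\mathcal F_s$, Steps 3–5 yield
$$\mathsf P_\tau\big(\Delta>\lceil a\log\gamma\rceil\mid T\ge\tau\big)\le\begin{cases}\gamma^{-ca}&\text{under Condition 1,}\\ o(1)&\text{under Condition 2.}\end{cases}\tag{13}$$
Since $a$ can be arbitrarily close to $1/I$, this proves the upper half of (a).

For the lower half, let $0<\eta<1$ and $m_0=\lfloor(1-\eta)\log\gamma/I\rfloor$. Theorem 2 and a change of measure, as in [5], give
$$\mathsf P_\tau(\Delta\le m_0\mid T\ge\tau)\le\gamma^{1-\eta/2}\,\frac{m_0}\gamma+\mathsf P_\tau\Big(\sum_{i=\tau}^{\tau+m_0-1}\log f(Y_i)>(1-\eta/2)\log\gamma\Big).$$
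Both terms tend to zero, the second by the law of large numbers. This proves (a).

For (b), choose $a'\ge a$ with $ca'\ge2$, and put $m'=\lceil a'\log\gamma\rceil$. Because of the variables $\zeta_n$, the expected remaining time to an alarm is always at most $4\gamma$. By (13),
$$\mathsf E_\tau(\Delta\mid T\ge\tau)\le m+m'\gamma^{-ca}+4\gamma\cdot\gamma^{-2}=(a+o(1))\log\gamma.$$
Let $a\downarrow1/I'$ and $I'\uparrow I$. The matching lower bound follows from (a). $\blacksquare$

## Appendix E. Proof of Proposition 1

Theorem 2 applies to the new ordering. In Appendix D, the ordering and the size of $K$ were otherwise used only to bound the probability of $E_1^c$. Take $s=t-L-1$, so that the new list is independent of $\mathcal F_s$. By Markov's inequality, it suffices to show that $\mathsf E_\infty V_t=o(\log\gamma)$.

Fix a finite set $A$, put $e_i=\bar\rho(Y_i,A)$, and group the vertices of $G_t$ by their nearest point of $A$. Let $r_i$ be the $\bar\rho$-distance from $Y_i$ to its $k'$th neighbor. In a group with more than $k'$ members, let $e^*$ be the $(k'+1)$th smallest value of $e_i$. Then $r_i\le e_i+e^*$, so $\sum r_i\le k'+2\sum e_i$ over the group. The same bound is trivial for smaller groups. The retained edges therefore have total length at most $k'(k'|A|+2\sum_ie_i)$.

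Every component has more than $k'$ vertices, so there are at most $L/k'$ components. The depth-first order of a component has length at most twice that of its search tree. Taking expectations and optimizing over $A$ gives
$$\mathsf E_\infty V_t\le\frac L{k'}+8k'^2L\varepsilon_L=\Big(\frac\lambda{k'}+O(\lambda^5\varepsilon_L)\Big)\log\gamma=o(\log\gamma),$$
by $\lambda=o(k')$ and (5). $\blacksquare$
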